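# TERMINATION OF HU'S MATRIX RESCALING ALGORITHM WITH EXACT EIGENVECTORS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu's algorithm uses linear programs and eigenvectors to search for a positive diagonal matrix $D$ that makes $DM$ positive definite. It is known to stop unless $M$ can be rescaled positive semidefinite but not positive definite. We show that in this remaining case, with eigenvectors computed exactly, it is undecidable whether the algorithm stops. This holds for nonsingular rational matrices with positive diagonal, of any fixed and sufficiently large order, and for runs in which no tie ever has to be broken.

## 1. Introduction

On which matrices does Hu's rescaling algorithm stop? Hu [7] proved that it stops if $DM$ is positive definite for some positive diagonal $D$. She also proved that, with sufficiently accurate eigenvectors, it stops if $DM$ is positive semidefinite for no nonzero diagonal $D\ge 0$ (her Condition 1). Between these two cases she left termination open.

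The algorithm is an instance of Kelley's cutting plane method [8]. That method can be exponentially slow [10, Section 3.3]. For semidefinite programs with eigenvector and related cuts, Bertsimas and Cory-Wright [2] and Sasaki, Demassey and Sessa [11] bound the number of iterations needed to reach a positive tolerance. These results do not determine whether an exact certificate is ever found.

Several other algorithms are known to be hard to predict. Questions about their runs are PSPACE-hard for the simplex method (Fearnley and Savani [6], following Disser and Skutella [5]) and for Wolfe's method (Disser and Mosis [4]). For value iteration with a finite horizon, Balaji et al. [1] proved EXPTIME-completeness. All of these questions are decidable. We know of no published undecidability result for Kelley's method on a semidefinite program.

We prove that no decidable condition can close the gap in Hu's theorems. For every sufficiently large $n$, we construct rational $n\times n$ matrices on which the algorithm, with exact eigenvectors, has only one possible run, and this run simulates a counter machine. Hence infinite runs exist, termination is undecidable, and the finite runs obey no computable bound. The rescaling problem itself is decidable by Tarski's theorem, so the obstruction belongs to the algorithm.

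We borrow two ideas for the simulation. One is computing with saturated linear functions, as in Siegelmann and Sontag [12]. The other is removing negative coefficients by a common offset, as in [1]. The main difficulty is that the algorithm never discards a cut, so a stored value cannot simply be erased.

Section 2 fixes notation. Section 3 carries out the simulation with several matrices that share one diagonal scaling. Section 4 merges them into one matrix without creating ties. Section 5 gives the main theorem.

## 2. Notation and Preliminaries

We write $D(x)$ for the diagonal matrix with diagonal $x$, $e^i$ for a coordinate vector, and $e$ for the vector of ones. The norm $\|\cdot\|$ is the maximum norm. Let $\operatorname{sym}(B)=(B+B^T)/2$, and let $\lambda[S]$ be the smallest eigenvalue of a symmetric matrix $S$. A matrix is positive (semi)definite if its symmetric part is.

The *cut* of a vector $u\ne0$ is the linear inequality $u^TD(x)Mu\ge u^Tu$ in $x$. As in [7], the input $M$ is nonsingular and has a positive diagonal.

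**Algorithm.**

*Step 1.* Start with the inequalities $m_{ii}x_i\ge1$.

*Step 2.* If the current inequalities are infeasible, stop. Otherwise let $x$ minimize $e^Tx$ subject to them.

*Step 3.* If $\lambda[\operatorname{sym}(D(x)M)]>0$, stop. Otherwise add the cut of an eigenvector for this eigenvalue, and return to Step 2.

**Remark 1.** The program in Step 2 is the dual of Hu's (LP(k)), so it is infeasible exactly when hers is unbounded. Hu allows an error $\epsilon$ in the eigenvalue and eigenvector, and exact values are admissible for every $\epsilon$. The tolerance in her stopping test plays no role below, because all our smallest eigenvalues are negative.

A run is *tie-free* if each feasible program has a unique optimal solution and each smallest eigenvalue is simple. It is then the only run.

A *block system* consists of nonsingular rational $p\times p$ matrices $B_1,\dots,B_q$ and a rational vector $y^0>0$. Its run minimizes $e^Ty$ subject to $y\ge y^0$ and the cuts found so far. At each iterate it finds the smallest eigenvalue of $\bigoplus_j\operatorname{sym}(D(y)B_j)$ and adds the corresponding cut $u^TD(y)B_ju\ge u^Tu$. We then say that block $j$ *is cut*.

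The run is *regular* if it is tie-free and every smallest eigenvalue is less than $-1/10$. A regular run can stop only by infeasibility. A block defined on some of the variables is extended by the identity on the others, which adds only positive eigenvalues.

An inequality is *monotone* if it has the form $y_i\ge L(y)+\text{const}$, where $L$ is linear with nonnegative coefficients.

**Fact 1** (cf. Cottle and Veinott [3]). A feasible system of monotone inequalities that includes $y\ge y^0$ has a least solution, which is the unique minimizer of $e^Ty$. Indeed, the coordinatewise infimum of all solutions is a solution.

**Fact 2** (linear blocks). Let $\psi(y)=c_0y_0-\sum_{j=1}^tc_jy_j$, with positive rational $c_j$. There is a block with a fixed eigenvector whose eigenvalue is $\psi(y)$ and whose cut is $\psi(y)\ge1$. Its other eigenvalues are nonnegative whenever $y>0$ and $\max y_j\le32\min y_j$.

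To see this, let $u=(1,s,\dots,s)$, $\Pi=uu^T/u^Tu$, and
$$\Delta(y)=u^Tu\cdot\operatorname{diag}(c_0y_0,\,-c_1y_1/s^2,\dots,-c_ty_t/s^2).$$
The matrix $B=\Delta(e)(2\Pi-I)$ is nonsingular, and
$$\operatorname{sym}(D(y)B)=\Pi\Delta(y)\Pi-(I-\Pi)\Delta(y)(I-\Pi).$$
So $u$ has eigenvalue $\psi(y)$. If $v\perp u$, then $v_0^2\le ts^2\sum_{j\ge1}v_j^2$. Hence $-v^T\Delta(y)v\ge0$ as soon as the rational number $s>0$ satisfies $32tc_0s^4\le\min_{j\ge1}c_j$.

**Fact 3** (quadratic blocks). The block $w\begin{pmatrix}2&-2\\2&0\end{pmatrix}$, of weight $w>0$, on positive variables $(T,y)$ has eigenvalues $w\big(T\pm\sqrt{T^2+(T-y)^2}\big)$. The smaller one has eigenvector $(\sin\theta,\cos\theta)$, where $\tan2\theta=(T-y)/T$ and $|\theta|<\pi/4$. The cut *at angle* $\theta$ is
$$w\,\big(T-T\cos2\theta-(T-y)\sin2\theta\big)\ge1 .$$
It is monotone for either sign of $\theta$, since it reads
$$y\ge(1-\tan\theta)T+\frac1{w\sin2\theta}\quad(\theta>0),\qquad (1+\tan|\theta|)T\ge y+\frac1{w\sin2|\theta|}\quad(\theta<0).$$

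**Fact 4** (Minsky [9, Chapter 14]). There is a two-counter machine for which it is undecidable, given $N$, whether it halts when started with counters $(N,0)$.

We fix such a machine. Each nonhalting state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. A halted configuration is repeated forever.

## 3. Simulating a Counter Machine

**Theorem 1.** From $N$ one can compute a block system whose run is regular, and is finite if and only if the machine halts on $N$. The numbers $p,q$ do not depend on $N$. The entries of the blocks and of $y^0$ are bounded independently of $N$.

We first replace the machine by a map that tolerates small errors.

**Lemma 1.** There are a rational linear form $H$ on $R^m$ and a map $F:R^m\to R^m$, each component of which is a minimum of finitely many rational linear forms, with the following property. From $N$ one can compute rational $d^0\ge e$ and $\delta\in(0,1)$ such that, whenever
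$$\|d^{j+1}-F(d^j)\|\le2^{-j}\delta\qquad(0\le j<k),\tag{a}$$
we have $0<F_1(d^k)<\dots<F_m(d^k)$ and $H(d^k)<F_1(d^k)$. Moreover, $H(d^k)$ is positive if the machine has halted within $k$ steps, and negative otherwise.

**Proof.** Describe a configuration by its counters $n_1,n_2$ and by bits. One bit for each state indicates that it is the current state. A second bit for each branching state indicates that it is current and its counter is zero.

The next counters $n_1',n_2'$ and the next state bits are linear in these data. For each bit $\beta$, define a linear form $X_\beta$ as follows. For a state bit, it is the next value of that bit. For a second bit, it is the next state bit minus the next value of the tested counter. Thus $X_\beta$ is an integer in $[-n_1'-n_2',\,1]$, and it equals $1$ exactly when the next value of $\beta$ is $1$.

Let $\xi$ have coordinates $\xi_1,\xi_2,\xi_3$ and a pair $\xi_\beta^\pm$ for each bit. Read $\xi_{i+1}-\xi_1$ as counter $i$ and $\xi_\beta^+-\xi_\beta^-$ as bit $\beta$. This makes $n_i'$ and $X_\beta$ linear forms in $\xi$. With $Y=3n_1'+3n_2'+\xi_1$, define $\xi'=\Phi(\xi)$ by
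$$\xi_1'=\xi_1,\qquad \xi_{i+1}'=n_i'+\xi_1,$$
$$(\xi_\beta^+)'=\min(3X_\beta,2\xi_1)+Y,\qquad(\xi_\beta^-)'=\min(3X_\beta,\xi_1)+Y.$$
Let $\xi^0$ encode the initial configuration with $\xi_1=\xi_\beta^-=1$.

Suppose $\|\xi^{j+1}-\Phi(\xi^j)\|\le2^{1-j}\delta$. Then $|\xi_1^j-1|\le4\delta$. Measure the error of a bit or counter against $\xi_1^j$ times its true value. We claim that at step $j$ the bit errors are at most $12\cdot2^{-j}\delta$ and the counter errors are $O((N+1)\delta)$, provided $(N+1)\delta$ is a small enough constant.

If this holds at step $j$, then $X_\beta/\xi_1$ is within $1/3$ of its true value. The two minima therefore differ by exactly $\xi_1$ times the next bit. Only the new perturbation contributes to the next bit error, which is at most $6\cdot2^{-j}\delta$. The counter errors grow by $O(2^{-j}(N+j+1)\delta)$, and these increments sum to $O((N+1)\delta)$. This proves the claim. It also shows that every component of $\Phi(\xi^j)$ is at least $1-O((N+1)\delta)>0$.

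Now use the partial sums $d_i=\xi_1+\dots+\xi_i$ of all the coordinates as new coordinates, and let $F$ be $\Phi$ in these coordinates. A sum of minima of linear forms is again such a minimum, and (a) implies the bound assumed on $\xi$. Take $H$ to be the halting state bit minus $\xi_1/2$. Since $F_1=\xi_1$, the assertions follow. □

**The block system.** It has two *clock* variables $r,c$, a *top* variable $T$, two *banks* $a_0,\dots,a_m$ and $b_0,\dots,b_m$, a *probe* $h$, and some *relays*. The banks will hold $d^0,d^1,\dots$ alternately, as small differences between their variables.

Put $\mu=1/1000$ and $w=289/18$. Let $\eta>0$ and $\theta_0>0$ be small constants, independent of $N$, with $\eta$ and $\tan(\theta_0/2)$ rational. Put $\theta_k=(-1/2)^k\theta_0$ and
$$r_k=\frac{\cos2\theta_k}{2\sin4\theta_k\sin2\theta_k}\quad(k\ge1),\qquad R=r_0=r_1,\qquad c_k=r_k(1-\tan2\theta_k)\quad(k\ge0).$$
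Then $r_0,c_0$ are rational, and $R\to\infty$ as $\theta_0\to0$.

Set $F_0=0$, $d^k_0=0$ and $\sigma=\min(\eta,\delta)/\|d^0\|^2$. Let $C\ge1$ be an integer with $\sum_j|f_j|\le C$ for every form $f$ occurring in $F$ or $H$. We require $\eta\le1/(8C^2)$. For small $\eta$,
$$L_f(a)=a_0+\eta\sum_{j=1}^m(C+f_j)(a_j-a_0)$$
is a convex combination of $a_0,\dots,a_m$. The *rules* are the following monotone inequalities, where $0\le i\le m$ and $f$ ranges over the forms whose minimum is $F_i$:

(R1) $T\ge r+\mu$ and $T\ge c+\mu$;

(R2) $a_i\ge\frac13c+\frac23L_f(b)+\mu$ and $b_i\ge\frac13r+\frac23L_f(a)+\mu$;

(R3) $h\ge\frac13r+\frac23L_H(a)+\mu$;

(R4) $b_i\ge\big(1-\frac1{17}(5+\sigma d_i^0)\tan2\theta_0\big)r+\mu$.

Number the rules as $y_{i(j)}\ge L_j(y)+\mu$ for $j=1,\dots,J$. Give rule $j$ a relay $z_j$, and put $W_j=(1000J)^{J+1-j}/\mu$. The blocks are:

- for each $j$, an *outer* linear block $W_j(y_{i(j)}-z_j)$ and an *inner* linear block $(z_j-L_j(y))/(\mu-1/W_j)$;
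- a quadratic block of weight $1$ on $(r,c)$;
- a quadratic block of weight $w$ on $(T,y)$, for each bank variable $y$ and for $y=h$;
- a linear *stop block* $z-h$, where $z$ is the relay of (R3).

The lower bounds of $r,c$ are $r_0,c_0$. The lower bound $z_j^0$ of $z_j$ is chosen with
$$1+\frac{2j-1}{2J}<\frac{16z_j^0}{R}<1+\frac jJ .$$
All other lower bounds are $R/16$. Every cut will be monotone, so by Fact 1 each iterate is the unique least solution.

**Lemma 2.** One can compute rational $z_j^0$ such that the first $2J$ iterations cut exactly the outer and inner blocks. The smallest eigenvalue in each of these iterations is simple and less than $-1/10$.

**Proof.** These $2J$ cuts have a solution with $(r,c)=(r_0,c_0)$ in which $T$, $h$ and both banks equal $R+1$. Hence, while only these cuts are present, the iterates have $(r,c)=(r_0,c_0)$ and all coordinates in $[R/16,2R]$. So Fact 2 applies.

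Suppose exactly the first $j-1$ outer blocks have been cut. Then $y_{i(j)}\le z_{j-1}^0+\mu$, where $z^0_0=R/16$. For large $R$, outer block $j$ therefore has an eigenvalue at most $-RW_j/(64J)$. All other eigenvalues are at least $-4RW_j/(1000J)$. Thus the outer blocks are cut in order.

Since $L_j(y)\ge R/4$ and $z_j^0\le R/8$, each uncut inner block has an eigenvalue at most $-125R$. The remaining blocks now have eigenvalues at least $-34R$. So the inner blocks are cut next, and we only have to exclude ties among them.

Fix the set of inner blocks already cut, and two uncut ones $j,j'$. Adding $t>0$ to all variables except $r,c$ preserves the cuts present. So raising $z_j^0$ by $t$ raises each coordinate of the least solution by an amount in $[0,t]$, and leaves $r,c$ fixed. Then $L_j$ rises by at most $2t/3$, and $L_{j'}$ does not fall. The difference of the two eigenvalues is therefore strictly increasing in $z_j^0$. It is also continuous in the lower bounds.

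Consequently ties occur only on a finite union of closed nowhere dense sets. A rational point outside this union can be found by search. □

From now on $z_j=L_j(y)+\mu-1/W_j$, and eliminating the relays leaves exactly the rules. The rules imply all lower bounds except those of $r,c$. All later iterates will have coordinates in $[T/2,2T]$, so the outer and inner blocks have no negative eigenvalue. Until the probe's quadratic block is cut, the stop block has smallest eigenvalue at least $-\mu$.

**Lemma 3.** The least solution of $r\ge r_0$, $c\ge c_0$ and the clock cuts at angles $\theta_0,\dots,\theta_{k-1}$ is $(r_k,c_k)$. A clock cut made there has angle $\theta_k$.

**Proof.** The case $k=0$ is immediate. For $k\ge1$, the point $(r_k,c_k)$ satisfies the lower bounds, and the left side of the cut at angle $\theta_j$ equals
$$\frac{\cos2\theta_k-\cos(2\theta_j-2\theta_k)}{2\sin4\theta_k\sin2\theta_k}.$$
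For $j=k-1,k-2$ we have $|2\theta_j-2\theta_k|=6|\theta_k|$, so the value is $1$. For smaller $j$ it is larger.

If $k=1$, the bound $r\ge r_1$ and the tight cut show that the point is least. If $k\ge2$, the two tight cuts bound $c$ below in terms of $r$, and $r$ below in terms of $c$. Their slopes have product less than $1$, so every solution dominates their intersection. The last assertion follows from Fact 3. □

**Proof of Theorem 1.** *Phase $k$* consists of the iterations after those of Lemma 2 in which $(r,c)=(r_k,c_k)$. We shall exhibit solutions with $T=T_k=\max(r_k,c_k)+\mu$, so this is the least value of $T$. The *written* bank is $a$ for even $k$ and $b$ for odd $k$. The other bank is *read*.

*Levels.* Put $t_k=|r_k-c_k|/(17T_k)$ and $\tau_k=72wT_kt_k^2$. The *level* of a variable $y$ in phase $k$ is $(T_k-y)/(T_kt_k)$. Least values correspond to greatest levels.

We write $\approx$ for an error that tends to zero, uniformly in $k$ and $N$, as $\theta_0$, $\eta$ and a tolerance $\varepsilon$ tend to zero. We fix $\varepsilon$ first, and then take $\theta_0$ and $\eta$ small relative to it. From the definitions,
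$$t_k/|\theta_k|\approx2/17,\qquad\tau_0\approx4,\qquad\tau_k\approx1\quad(k\ge1).$$
The larger clock variable has level $\omega_k=17\mu/|r_k-c_k|\approx0$, and the smaller has level $17+\omega_k$. The rules (R2) of the written bank involve the smaller one.

By Fact 3, the smallest eigenvalue of the clock block is $\approx-18\tau_k/144$. That of a bank variable or the probe, at a bounded level $\ell$, is $\approx-\ell^2\tau_k/144$. Within a phase, the latter is exactly the same strictly decreasing function of $|\ell|$ for all these variables.

Also by Fact 3, a cut made in phase $j$ at level $\ell>0$ bounds the level in phase $k\ge j$ above by
$$g_{jk}(\ell)=\frac{\nu\ell}{1+S}-\frac{72S}{\tau_k\nu\ell},\qquad\nu=\frac{t_j}{t_k},\quad S=\sqrt{1+\ell^2t_j^2}.\tag{b}$$
Here $\nu/2^{k-j}\approx1$ and $S\approx1$. For $\ell\approx9$ this gives
$$g_{00}\approx\tfrac52,\qquad g_{kk}\approx-\tfrac72\ \ (k\ge1),\qquad g_{k,k+1}\approx5,\qquad g_{jk}>10\ \ (k\ge j+2).\tag{c}$$
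The last inequality is what makes old cuts harmless. Rule (R4) bounds the level of $b_i$ by exactly $5+\sigma d_i^0$ in phase $0$, and by a number at least $5\cdot2^k$ in phase $k$.

The *cap* of a variable is the smallest bound on its level given by (R4) and the cuts of its quadratic block, or $\infty$ if there is none. Its *input* is the smallest bound given by (R2) or (R3). In the least solution,
$$\text{level}=\min(\text{cap},\text{input}).\tag{d}$$
The right side of (d) is a contraction with factor $2/3$ in the maximum norm. So it suffices to exhibit one solution of (d).

*Induction hypothesis.* At the start of phase $k$:

(1) in each earlier phase, the quadratic blocks cut were those of the written bank, once each at a level $\approx9$, followed by the clock block;

(2) the caps of the read bank are $P_k+\sigma_kd_i^k$, where $|P_k-5|\le\varepsilon$, $0<\sigma_k\le\sigma\eta^k$, and $d^0,\dots,d^k$ satisfy (a).

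This holds for $k=0$ by (R4). It implies that the caps of the written bank are at least $10$. Since $\|d^k\|\le(2C)^k\|d^0\|$, it also implies
$$\sigma_k\|d^k\|\le\eta,\qquad\sigma_k\|d^k\|^2\le2^{-k}\delta.\tag{e}$$

*Writing the bank.* If the read bank is at its caps, the inputs of the written bank are exactly
$$\ell_i=\ell_0+\tfrac23\eta\sigma_kF_i(d^k),\qquad \ell_0=\tfrac{17}3+\tfrac23\Big(P_k-\omega_k+\eta C\sigma_k\sum_jd_j^k\Big)\approx9 .$$
Suppose neither the probe nor variable $0$ of the written bank has been cut in this phase. Then the following levels solve (d).

- A written variable has level $\ell_i$ before it is cut in this phase, and $g_{kk}(\ell_i)$ afterwards.
- The read bank is at its caps, which are $\approx5$. Its inputs are $\approx\frac23\ell_0\approx6$.
- The probe has level $\approx6$ for even $k$, and exactly $\ell_0+\frac23\eta\sigma_kH(d^k)$ for odd $k$.

By Lemma 1, $\ell_m>\dots>\ell_1>\ell_0$, and the probe is below $\ell_1$. Since $9^2>18$, the written variables $m,m-1,\dots,1$ are cut in this order, without ties. There are now two cases.

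*Case 1: $k$ is odd and $H(d^k)>0$.* The probe is cut next. Its level falls from about $9$ to about $-7/2$, and no other variable changes. The stop block now has an eigenvalue below $-|r_k-c_k|/2$. This is the smallest eigenvalue, because $|r_k-c_k|\to\infty$ uniformly as $\theta_0\to0$. Its cut $z-h\ge1$ contradicts the outer cut of (R3), and the run stops.

*Case 2: otherwise.* Written variable $0$ is cut next. The solution of (d) then has the written bank at its caps, and the read bank and probe at their inputs. The approximate values are:

| Phase | Written bank | Its inputs | Read bank | Probe |
|---|---|---|---|---|
| $k=0$ | $5/2$ | $61/9$ | $5/3$ | $5/3$ |
| $k>0$ even | $-7/2$ | $37/9$ | $-7/3$ | $-7/3$ |
| $k$ odd | $-7/2$ | $37/9$ | $-7/3$ | $37/9$ |

Since $(37/9)^2<17$, every bank and probe level has square less than $17$. So the clock block is cut next, and by Lemma 3 phase $k+1$ begins.

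By (c), the caps of the bank just written are now $g(\ell_i)$, where $g=g_{k,k+1}$. Define
$$P_{k+1}=g(\ell_0),\qquad\sigma_{k+1}=\tfrac23g'(\ell_0)\eta\sigma_k,\qquad d_i^{k+1}=\frac{g(\ell_i)-g(\ell_0)}{\sigma_{k+1}}.$$
By (b), as $\theta_0\to0$ the function $g$ tends to $\ell-36/\ell$ on $[8,10]$, together with two derivatives and uniformly in $k$. The limit has value $5$ and derivative $13/9$ at $\ell=9$, and $\frac23\cdot\frac{13}9=\frac{26}{27}$. Hence $0<\sigma_{k+1}\le\eta\sigma_k$ and
$$|P_{k+1}-5|\le\tfrac{27}{28}\varepsilon+o(1)\le\varepsilon,$$
where $o(1)$ tends to zero with $\theta_0$ and $\eta$. Also $g'\ge1$ and $|g''|\le1$ on $[8,10]$. Taylor's formula and (e) give
$$|d_i^{k+1}-F_i(d^k)|\le\eta\sigma_kF_i(d^k)^2\le\eta C^2\sigma_k\|d^k\|^2\le2^{-k}\delta .$$
This completes the induction.

Every eigenvalue selected was simple and less than $-1/10$, so the run is regular. It stops exactly when $H(d^k)>0$ in some odd phase, which by Lemma 1 happens exactly when the machine halts.

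Finally, $N$ affects only the $z_j^0$ and the coefficients of $r$ in (R4). The former lie in fixed intervals and the latter in $[1/2,1]$. This gives the uniform bound on the entries. □

## 4. Merging the Blocks into One Matrix

In a single matrix each variable scales only one row, so we replace each variable by a group of copies. The cuts of Section 3 will involve only the mean of each group. To avoid ties, we make the algorithm first generate cuts that penalize unequal copies. They come from the following small matrix.

**Lemma 4.** For each rational $\gamma\ge2$ one can compute rational points $x'=(1,1,W)$ and $x''=(1,1+\kappa,1)$, with $W>1$ and $\kappa>0$, and a rational $4\times4$ matrix $G$ as follows. The matrix $G$ has diagonal $(1,1,1,0)$, zero last row, and a nonsingular leading $3\times3$ block. With $S(x)=\operatorname{sym}(D(x_1,x_2,x_3,0)G)$:

(1) $\lambda[S(e)]=1-\gamma$ is simple. It has a rational eigenvector $v$ with $v_4\ne0$, whose cut is tight at $x'$ and $x''$.

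(2) $\lambda[S(x')]$ is simple and within $1/4$ of $1-\gamma$. Its eigenvector is $(1,1,0,0)$, whose cut is tight at $x''$.

(3) $\lambda[S(x'')]>-1/10$.

**Proof.** Let $s>0$ be small and rational, and let $v=(1+s^2,1,s,s^3)$. Give $S(e)$ the off-diagonal entries $-E_{ij}/(v_iv_j)$, where $E_{14}=E_{24}=0$, $E_{34}=(\gamma-1)s^6$, and
$$E_{12}+E_{13}=\gamma(1+s^2)^2,\qquad E_{12}+E_{23}=\gamma,\qquad E_{13}+E_{23}+E_{34}=\gamma s^2 .$$
These equations say that $S(e)v=(1-\gamma)v$. They give
$$E_{12}=\gamma+O(s^2),\qquad E_{13}=\tfrac32\gamma s^2+O(s^4),\qquad E_{23}=-\tfrac12\gamma s^2+O(s^4).$$
As $s\to0$, the spectrum of $S(e)$ tends to $\{1-\gamma,0,1,1+\gamma\}$. So $1-\gamma$ is simple and smallest.

For $i<j\le3$, the entry $S_{ij}(x)$ can be any linear form in $x_i,x_j$. We may therefore prescribe it at one more point where $x_i\ne x_j$. Prescribe
$$S_{13}(x')=S_{23}(x')=0,\qquad S_{12}(x'')=-\kappa/2 .$$
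The last choice makes the cut of $(1,1,0,0)$ tight at $x''$. The cut of $v$ is tight at $x'$ and $x''$ if we define $W$ and $\kappa$ by
$$(W-1)s^2=2E_{12}+2WE_{34}+s^6,\qquad \kappa\Big(-s^2-\frac{2WE_{23}}{W-1}\Big)=2\gamma s^2+s^6 .$$
Then $Ws^2\to2\gamma$ and $\kappa\to\kappa_0=2\gamma/(\gamma-1)\in(2,4]$.

The matrix $S(x')$ is a direct sum of two $2\times2$ matrices. The first has smallest eigenvalue tending to $1-\gamma$, with eigenvector $(1,1)$. The second has smallest eigenvalue at least $-W(\gamma-1)^2s^4$, which tends to $0$. This proves (2).

Finally, $S(x'')$ tends to
$$\begin{pmatrix}1&-\kappa_0/2\\-\kappa_0/2&1+\kappa_0\end{pmatrix}\oplus(1)\oplus(0).$$
The first summand is positive definite. This gives (3). It also shows that the leading block of $G$ can be rescaled positive definite, so that block is nonsingular. A suitable $s$ can be found by search. □

**Theorem 2.** From a block system with a regular run one can compute a nonsingular rational matrix $M$ with positive diagonal such that:

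(1) $M$ cannot be rescaled positive definite, but $DM$ is positive semidefinite for some nonzero diagonal $D\ge0$;

(2) the run of the algorithm on $M$ is tie-free, and is finite if and only if the run of the block system is finite.

The order of $M$ depends only on $p$, $q$ and a given bound on the entries of the blocks and of $y^0$.

**Proof.** We may use any positive rational objective $\pi^Tx$ in Step 2. Replacing $M$ by $D(\pi)^{-1}M$ and $x$ by $D(\pi)x$ restores the objective $e^Tx$ and leaves $D(x)M$ unchanged.

*Copies.* Append an identity block if necessary, so that $q$ is odd. Take a power of two $g>2(q+1)$ so large that the diagonal matrix $B_0$ with entries
$$(B_0)_{ii}=g/y_i^0-\sum_{j=1}^q(B_j)_{ii}$$
has a positive diagonal.

The $g$ Walsh vectors in $\{\pm1\}^g$ are orthogonal and form a group under entrywise multiplication. Choose $q+1$ of them, $\chi_0,\dots,\chi_q$. Call the others *spare*, and arrange them in pairs. Let $K$ be the skew matrix that annihilates $\chi_0,\dots,\chi_q$ and acts on the $t$-th spare pair by $K\chi=t\chi'$, $K\chi'=-t\chi$. For a small rational $\zeta>0$, put
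$$M_0=\sum_{j=0}^qB_j\otimes\frac{\chi_j\chi_j^T}{g}+\zeta\,I_p\otimes K .$$
This matrix is nonsingular. Its variables form $p$ groups of size $g$, and its diagonal entries in group $i$ equal $1/y_i^0$.

Let $y$ be the vector of group means of $x$. The cut of $u\otimes\chi_j$ is exactly the cut $u^TD(y)B_ju\ge u^Tu$. If $x$ is constant on each group, then
$$\operatorname{sym}(D(x)M_0)=\sum_{j=0}^q\operatorname{sym}(D(y)B_j)\otimes\frac{\chi_j\chi_j^T}g.\tag{f}$$

*Tests for equality.* List as $u^1,u^2,\dots$ the vectors $e^i\otimes\chi$ and $e^i\otimes(\chi\pm\chi')$, where $\chi$ ranges over the spare vectors and $\{\chi,\chi'\}$ over their two-element subsets. Put $\phi_t(x)=(u^t)^TD(x)(I_p\otimes K)u^t$. We claim that
$$\phi_t(x)\ge0\text{ for all }t\iff x\text{ is constant on each group.}\tag{g}$$
If $x$ is constant on each group, every $\phi_t$ vanishes.

Conversely, fix a group. Let $X$ be the diagonal matrix of its variables, and let $\Pi$ be the orthogonal projection on the span of the spare vectors. The sum of this group's $\phi_t$ is a multiple of $\operatorname{tr}(XK)=0$, so they all vanish. Thus the quadratic form of $XK$ vanishes on the spare space, which means that $\Pi X\Pi$ commutes with $K$.

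The planes of the spare pairs are distinct eigenspaces of $K^2$, so $\Pi X\Pi$ preserves them. On each plane it is symmetric and commutes with a quarter turn, so it is scalar. Hence $\chi^TX\chi'=0$ for all distinct spare $\chi,\chi'$. More than half of the Walsh vectors are spare, so every nonconstant Walsh vector is a product of two distinct spare ones. The diagonal of $X$ is therefore orthogonal to all nonconstant Walsh vectors. This proves (g).

*Making the tests orthonormal.* Consider
$$E=\begin{pmatrix}1&1&-1\\1&1&1\\1&-1&1\end{pmatrix},\qquad o=(1,-1,0)^T .$$
We have $\det E=4$, and $\operatorname{sym}(E)$ is positive semidefinite with $o$ in its kernel. Also $o^TD(x)Eo=0$ for all $x$.

Let $M_1$ be the direct sum of $M_0$ and copies of $E$: one copy for each pair $t<t'$, and four for each $t$. In the copy for $t<t'$, extend $u^t$ by $o$ and $u^{t'}$ by $-\frac12((u^t)^Tu^{t'})\,o$. All unspecified components are zero. The extended vectors are then orthogonal.

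Every positive rational is a sum of four rational squares. So rational multiples of $o$ in the four private copies can make the Euclidean length of each vector an integer. After normalizing, we obtain rational orthonormal vectors $f^t$ with
$$(f^t)^TD(x)M_1f^t=\zeta\beta_t\phi_t(x),$$
where $\beta_t>0$ does not depend on $\zeta$.

Call $x$ *balanced* if it is constant on each group and equals $1$ on the copies of $E$. For balanced $x$, every $f^t$ lies in the kernel of $\operatorname{sym}(D(x)M_1)$.

*The matrix.* Choose an integer $\gamma_0\ge2$ such that $2-\gamma_0$ is below the first eigenvalue selected by the block system. Let $G_t$ be given by Lemma 4 for $\gamma=\gamma_0+t$. Add a triple of new variables for each $t$. Let $V_t$ have as columns their three coordinate vectors and $f^t$. Put
$$M=(M_1\oplus0)+\sum_tV_tG_tV_t^T .$$
The last row of $G_t$ is zero, so the old rows are unchanged. Thus $M$ is block triangular and nonsingular, with positive diagonal.

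The vector $o$ of any copy of $E$ satisfies $o^TD(x)Mo=0$ for all $x$. If $x$ is the indicator vector of that copy, then $D(x)M$ is positive semidefinite. This proves (1).

For balanced $x$, the range of $V_t$ is invariant under $\operatorname{sym}(D(x)M)$, which acts there as the matrix $S$ of Lemma 4. By (f), the remaining eigenvalues are those of the block system at $y$, together with nonnegative numbers.

For triple $t$, use the nonnegative coordinates
$$X_1=x_1-1,\qquad X_2=\frac{x_2-1}{\kappa},\qquad X_3=\frac{x_3-1}{W-1}.$$
By the tightness statements of Lemma 4, the cuts of $V_tv$ and $V_t(1,1,0,0)^T$ have the form
$$\alpha X_1+X_2+X_3+\zeta\beta'_t\phi_t(x)\ge1,\qquad\alpha'X_1+X_2\ge1,\tag{h}$$
where $\beta_t'>0$ does not depend on $\zeta$. Give the triple the cost
$$(1+|\alpha|+2|\alpha'|)X_1+2X_2+X_3,$$
and give each old variable cost $1$. Choose $\zeta$ so that all coefficients of all the forms $\zeta\beta_t'\phi_t$ are less than $1$ in absolute value.

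*The run.* Under the first cut in (h), the triple costs at least $1-\zeta\beta_t'\phi_t(x)$. When $\phi_t(x)=0$, its unique cheapest value is $x'$. Raising old variables above their lower bounds costs more than it can save on this one triple.

Under both cuts, the triple costs at least $2$. Equality holds exactly when the triple equals $x''$ and $\phi_t(x)\ge0$.

The first iterate is balanced. By Lemma 4 and the spacing of the numbers $\gamma_0+t$, the algorithm treats the triples one at a time, in decreasing order of $t$. Each triple receives its two cuts and moves from $e$ to $x'$ to $x''$. At most one triple has exactly one cut at any time. Hence the old variables stay at their lower bounds, each optimum is unique, and each smallest eigenvalue is simple.

Suppose now that all triples have been treated, and that the later cuts are the first $k$ cuts of the block system. The program is feasible exactly when that of the block system is. If the latter has optimal solution $y^k$, the groups cost at least $g\,e^Ty^k$, each copy of $E$ costs at least $3$, and each triple costs at least $2$.

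By (g), exactly one point attains all these bounds. It is balanced, has group means $y^k$, and has every triple at its $x''$. At this point the eigenvalues from the triples exceed $-1/10$. Since the block run is regular, the smallest eigenvalue is simple and gives the next cut of the block system. Assertion (2) follows by induction. □

## 5. The Termination Problem

**Theorem 3.** There is an $n_0$ such that the following holds for each $n\ge n_0$. From $N$ one can compute a nonsingular rational $n\times n$ matrix $M(N)$ with positive diagonal such that:

(1) $M(N)$ cannot be rescaled positive definite, but $DM(N)$ is positive semidefinite for some nonzero diagonal $D\ge0$;

(2) the run of Hu's algorithm on $M(N)$, with exact eigenvectors, is tie-free;

(3) this run is finite if and only if the machine of Fact 4 halts on $N$.

In particular, termination is undecidable on these matrices, and some of their runs are infinite.

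**Proof.** Apply Theorem 2 to the system of Theorem 1. The resulting order $n_0$ does not depend on $N$. For $n>n_0$, take a direct sum with an identity matrix. The added variables stay at $1$ and contribute only the eigenvalue $1$. The last assertion follows from Fact 4. □

**Corollary 1.** Let $n\ge n_0$, and consider the algorithm with exact eigenvectors on nonsingular rational $n\times n$ matrices with positive diagonal.

(1) Every decidable sufficient condition for termination fails on some matrix whose run is tie-free and finite.

(2) No computable function of the bit length of $M$ bounds the lengths of all finite tie-free runs.

**Proof.** A condition contradicting (1) would decide, on input $M(N)$, whether the machine halts on $N$. For (2), each iteration can be carried out exactly with real algebraic numbers. Given such a bound, we could decide halting by running the algorithm on $M(N)$ for that many iterations. □

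**Remark 2.** After division by $e^Tx$, the iterates are those of Kelley's method for maximizing the concave function $\lambda[\operatorname{sym}(D(x)M)]$ on the unit simplex, started from the linear functions $m_{ii}x_i$. The upper bound of that method is $1/e^Tx$ while Step 2 is feasible, and is at most $0$ when it is not. For $M(N)$ the true maximum is $0$, by Theorem 3(1). So it is also undecidable whether Kelley's upper bound, with exact eigenvector cuts and this initialization, ever reaches a known optimal value.

**Summary.** With exact eigenvectors, the exceptional case in Hu's convergence theorems contains both finite and infinite runs. In every sufficiently large order, no decidable condition separates them, even in the absence of ties. We have not estimated $n_0$. We make no claim about rounded eigenvectors or about the variable cost coefficients of [7, Section 5].
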